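# A Gotsman–Linial Theorem for Generalized RBF Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Gaussian radial basis function (RBF) neuron measures the distance to its center in a weighted norm. We prove that every Boolean function of $n\ge2$ variables computed by one hidden layer of $k$ such neurons and a linear threshold output has average sensitivity at most $(2k\log n)^C\sqrt n$, where $C$ is an absolute constant. Each neuron may have its own norm. Nothing is assumed about the size or precision of the parameters, or about the margin at the output. The factor $\sqrt n$ is necessary already for one neuron; we do not optimize $C$. It follows that, under the uniform distribution, these networks are noise stable, need $n^{\Omega(1)}$ neurons to approximate parity with constant advantage, and are agnostically learnable in time $n^{\mathrm{poly}(k/\varepsilon)}$ even when the norms are unknown. The proof uses the recently established Gotsman–Linial bound for polynomial threshold functions.

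**Keywords:** radial basis functions, weighted norms, Boolean functions, average sensitivity, agnostic learning

## 1 Introduction

A basic limitation of the linear threshold neuron is that its output rarely changes when one input bit is flipped. On average, only $O(\sqrt n)$ of the $n$ bits have this effect. Gotsman and Linial [7] conjectured that the sign of a polynomial of degree $D$ has average sensitivity $O(D\sqrt n)$. Kane [10] obtained the correct exponent of $n$ for fixed $D$, and the bound $8D\sqrt n$ was proved in 2026 [14].

Friedrichs and Schmitt [6] investigated the Boolean power of RBF neurons with weighted norms. They showed that binary-valued neurons of this type can do everything a threshold neuron can, and sometimes more. They also proved lower bounds on the Boolean VC dimension of networks with real-valued Gaussian neurons, and proposed to study networks whose norms are learned. A binary RBF neuron is a quadratic threshold function, so a hidden layer of $k$ of them has average sensitivity at most $16k\sqrt n$ by [14]. This argument does not apply to Gaussian neurons.

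The output of a Gaussian network is the sign of a sum of exponentials of quadratic polynomials. The terms may cancel to any number of digits, and the sign then cannot be read from a polynomial approximation of a prescribed accuracy. The model is also strong. A narrow Gaussian can test a linear equation, so by [8] these networks simulate depth-two threshold circuits with polynomial overhead.

The closest results known to us need additional hypotheses. Li, Reichman, Williams, and Wu [12] bound the average sensitivity of sigmoidal networks with polynomially bounded weights and an inverse polynomial margin. Fox, Kwan, and Spink [5] prove anti-concentration for transcendental sets, but for linear images of the cube and sets of fixed complexity. Basu, Bhatnagar, Gopalan, and Lipton [1] show that computing parity exactly takes $n+1$ monomials over $\{1,2\}^n$, which are exponentials of linear forms.

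In this article we show that every network with $k$ generalized Gaussian neurons in one hidden layer and a threshold output satisfies
$$\mathrm{AS}(f)\le(2k\log n)^C\sqrt n .$$
Thus, up to a factor polynomial in $k$ and $\log n$, arbitrary norms and unlimited analog precision do not raise the sensitivity above that of a threshold neuron.

Section 2 contains definitions and tools. In Section 3 we use Wronskians, a classical device for counting zeros (see [11]), to limit cancellation in one real variable. In Section 4 we transfer this to the cube. The diagonal of a quadratic form has no effect on inputs from $\{-1,1\}^n$, so we may choose it. We choose it by a random low-rank completion of the off-diagonal entries, and show that the resulting real function has no zero on most edges. Section 5 compares networks with polynomial threshold functions at points where cancellation is not extreme. In Section 6 we show that, after a tenth of the variables have been fixed, extreme cancellation is rare. This yields the main theorem and its consequences.

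## 2 Network Architecture, Exponential Sums, and Average Sensitivity

We take the Boolean inputs from $\{-1,1\}^n$. An affine change of coordinates gives the same results for $\{0,1\}^n$. Logarithms are to base 2, and $\operatorname{sgn}$ has values in $\{-1,0,1\}$. The networks consist of two types of neurons.

- **Generalized Gaussian RBF neuron.** It computes $\exp(-(x-\mu)^TA(x-\mu)/\varsigma^2)$. The center $\mu$, the width $\varsigma>0$, and the symmetric positive definite matrix $A$ are arbitrary.
- **Linear threshold neuron.** It is the output node. It yields 1 if a weighted sum of the hidden outputs is at least a threshold, and 0 otherwise.

**Definition 1.** A *$k$-term sum* is a function
$$p(x)=\sum_{i=1}^k\varphi_i(x),\qquad \varphi_i(x)=a_ie^{q_i(x)},$$
with real $a_i$ and multilinear polynomials $q_i$ of degree at most 2. For $c\subseteq[k]$ we write $p_c=\sum_{i\in c}\varphi_i$. We always assume $k\ge2$.

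A network with $k$ hidden neurons computes the indicator of $p\ge0$ for a $(k+1)$-term sum $p$.

Let $x^F$ be $x$ with the coordinates in $F$ flipped, and let $x^j=x^{\{j\}}$. A *random edge* is a pair $(x,x^j)$ with $x$ and $j$ uniform and independent. We put $\partial_jq(x)=(q(x|_{x_j=1})-q(x|_{x_j=-1}))/2$.

**Definition 2.** The *average sensitivity* of a Boolean function $f$ is $\mathrm{AS}(f)=n\Pr[f(x)\ne f(x^j)]$.

We use the following known facts.

**(F1)** [14] If $P$ has degree at most $D$, the indicator of $P\ge0$ has average sensitivity at most $8D\sqrt n$.

**(F2)** Let each of $\chi_1,\dots,\chi_m:\mathbb R^N\to[-1,1]$ be determined by the signs of $M$ polynomials of degree at most $D$. For uniform $x\in\{-1,1\}^m$,
$$\mathbb E\sup_z\Big|\frac1m\sum_lx_l\chi_l(z)\Big|=O\Big(\sqrt{N\log(2mMD)/m}\Big).$$
Indeed, there are $O(mMD)^N$ sign patterns [16], and Hoeffding's inequality applies to each.

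**(F3)** [2, Theorem 1.1] Let $Z\subseteq\mathbb R^s$ be the common zero set of polynomials of degree at most $D$, with $\dim Z\le s-\ell$. Let $v$ be uniform in a ball of radius $M\ge(4D+1)s\varrho$. Then $\Pr[\operatorname{dist}(v,Z)\le\varrho]\le4e(4sD\varrho/M)^\ell$.

**(F4)** (Remez [17]) If $P$ is univariate of degree at most $D$ and $E$ is a measurable subset of an interval $I$, then $\sup_I|P|\le(4|I|/|E|)^D\sup_E|P|$.

**(F5)** (Sperner's theorem, as used by Erdős [4]) Suppose that a real function on $\{-1,1\}^v$ is increasing or decreasing in each coordinate, with all steps at least $a>0$. Then it lies in a given half-open interval of length $a$ with probability at most $1/\sqrt v$.

A *projection* is a map $\pi:\{-1,1\}^m\to\{-1,1\}^n$ in which every component is a constant, a variable, or a negated variable. Composing with a projection increases neither degrees nor the number of terms. The first lemma is the reduction of Peres [15].

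**Lemma 1.** *Let $x$ be uniform. Let $F\subseteq[n]$ be an independent random set with a permutation-invariant distribution and $|F|\le s$, where $1\le s\le n$. Then $(x,x^F)$ is distributed as the image of a random edge of the $\lfloor n/s\rfloor$-dimensional cube under an independent random projection.*

*Proof.* Draw a size from the distribution of $|F|$, then $\lfloor n/s\rfloor$ random disjoint sets $F_a$ of that size, and a uniform point $z$. Let $\pi(y)$ be $z$ with $F_a$ flipped whenever $y_a=-1$. □

The next lemma allows us to consider only points of very high sensitivity. For $h:\{-1,1\}^m\to\mathbb R$, call $x$ *dense* if $|h(x)-h(x^j)|>1$ for more than $(m-1)/5$ indices $j$.

**Lemma 2.** *Let a class of real functions on cubes be closed under projections, and let $B\ge1$. Suppose that every member with $m\le n$ variables has at most a fraction $B/\sqrt m$ of dense points. Then every member $h$ with $n$ variables satisfies*
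$$\Pr[\,|h(x)-h(x^j)|>1+\log n\,]=O(B/\sqrt n).$$

*Proof.* Let $u(m,L)$ be the supremum of $\Pr[|h(x)-h(x^j)|>L]$ over members with $m$ variables. Let $m\ge2$ and $L\ge1$, and choose $x$ and $j\ne l$ at random. The event that $h$ changes by more than $L$ in direction $j$, and by at most 1 in direction $l$, has probability at least
$$\tfrac45\big(\Pr[|h(x)-h(x^j)|>L]-B/\sqrt m\big).$$
Exchanging $j$ and $l$ gives a disjoint event. Both events imply $|h(x^j)-h(x^l)|>L-1$. By Lemma 1,
$$u(m,L)\le B/\sqrt m+\tfrac58\,u(\lfloor m/2\rfloor,L-1).$$
The claim follows by iteration, since $\frac58\sqrt2<1$. □

## 3 Sums of Gaussians in One Variable

Let $z_1(t),\dots,z_k(t)$ be real polynomials of degree at most 2 with pairwise distinct derivatives. The functions $f_i=e^{z_i}$ are then linearly independent. In this section $p=\sum a_if_i$, with all $a_i\neq0$.

We have $f_i^{(r)}=H_r(z_i',z_i'')f_i$, where $H_r$ is a polynomial that is monic of degree $r$ in its first argument. Hence, for an ordered set $S\subseteq[k]$, the Wronskian of $f_S=(f_i)_{i\in S}$ is
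$$W(f_S)=V_S(z'(t),z'')\prod_{i\in S}f_i .$$
Here $V_S(g,d)$ is a polynomial of degree $\binom{|S|}2$ in $g$, and its leading form in $g$ is the Vandermonde determinant of $(g_i)_{i\in S}$. We also regard $V_S$ as a nonzero polynomial in $t$. Put $V_0=1$, $V_r=V_{[r]}$, and
$$U_r=W(f_1,\dots,f_r,p)=f_1\cdots f_r\sum_{i>r}a_if_i\,V_{[r]\cup\{i\}}.\tag{1}$$
We use Jacobi's identity
$$W\big(W(f_S,u),W(f_S,v)\big)=W(f_S)\,W(f_S,u,v).\tag{2}$$

Let $\Psi$ be the list consisting of

- the functions $\operatorname{sgn}(U_rV_rV_{r+1}U_{r+1})$ for $0\le r\le k-2$, and
- two copies of each $\operatorname{sgn}(V_r^{(s)}V_r^{(s+1)})$ for $1\le r\le k$ and $0\le s<\binom k2$.

It has at most $k^3$ entries. Let $Z(F)$ denote the number of zeros of $F$ in $[-1,1]$, counted with multiplicity.

**Lemma 3.** *(a) Suppose that each $U_r$ and each $V_r^{(s)}$ is either identically zero or nonzero at both $\pm1$. Then*
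$$Z(p)\le\tfrac12\sum_{\psi\in\Psi}\big(\psi(1)-\psi(-1)\big).$$
*(b) If $u$ is a linear combination of the $f_i$ and $W(f_S,u)\not\equiv0$, then $W(f_S,u)$ has at most $k^3$ real zeros.*

*Proof.* Let $F,G$ be analytic, let $W=GF'-G'F$, and suppose that $FGW\neq0$ at $\pm1$. We claim that
$$Z(F)\le Z(G)+Z(W)+\tfrac12\big[\operatorname{sgn}(FGW)\big]_{-1}^{1}.\tag{3}$$
The product $FGW$ has the sign of $h=F'/F-G'/G$. Consider a point where $F,G,W$ vanish to orders $a,b,w$. If $a\ne b$, then $w=a+b-1$ and $\operatorname{sgn}h$ jumps by $2\operatorname{sgn}(a-b)$. If $a=b$, then $h$ is analytic there and can change sign only if $w\ge1$. In both cases half the jump is at least $a-b-w$. Summation gives (3).

Apply (3) with $F=U_r$ and $G=W(f_{[r+1]})$. By (2), we have $W=W(f_{[r]})U_{r+1}$. Moreover, $U_0=p$ and $U_{k-1}=a_kW(f_{[k]})$. Adding these inequalities bounds $Z(p)$ by $2\sum_rZ(V_r)$ plus the boundary terms of the first kind. Repeated use of (3) with $G=1$ bounds $Z(V_r)$ by the boundary terms of the second kind. This proves (a).

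For (b), put the indices in $S$ first and discard all other indices whose coefficient in $u$ is zero. Start the same chain at $r=|S|$, on an arbitrarily long interval with generic endpoints. It gives at most $k+2k\binom k2\le k^3$ zeros. □

We show next that two groups of terms with different slopes cannot cancel too precisely on a whole interval. The bound depends neither on the size of the $z_i$ nor on how close they are within each group.

**Lemma 4.** *There is an integer $\Lambda=O(k^4)$ with the following property. Let $\emptyset\ne c\subsetneq[k]$ and $0<\alpha\le1$. Suppose that $|z_i'(0)-z_{i'}'(0)|\ge\alpha/2$ for all $i\in c$ and $i'\notin c$. Then $|p(t)|>(\alpha/2)^\Lambda|p_c(t)|$ for some $t\in[-1,1]$.*

*Proof.* Define $L_Su=W(f_S,u)/W(f_S)$. By (2),
$$L_{S\cup\{i\}}u=(L_Su)'-\omega_{S,i}L_Su,\qquad 
\omega_{S,i}=z_i'+\frac{V_{S\cup\{i\}}'}{V_{S\cup\{i\}}}-\frac{V_S'}{V_S}.$$
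Call $S$ *open* if it is the union of a proper initial segment of $c$ and a proper initial segment of $[k]\setminus c$. There are at most $k^2/4$ open sets. For open $S$, let $i\in c$ and $i'\notin c$ be the next indices, and put $\kappa_S=\omega_{S,i}-\omega_{S,i'}$.

We first bound $\kappa_S$ from below. It is a quotient $P_1/P_2$ of polynomials of degree at most $k^2$, with $P_2=V_{S\cup\{i\}}V_{S\cup\{i'\}}$. On one of the two half-lines from 0 we have $|z_i'-z_{i'}'|\ge\alpha/2$. At distance at least $4k^2/\alpha$ from the real parts of the roots of $P_2$, the logarithmic derivatives contribute at most $\alpha/4$. So, with $H=16k^4/\alpha$, we have $|\kappa_S|\ge\alpha/4$ on a subset of $[-H,H]$ of measure at least $H/2$.

Suppose that $|\kappa_S|\le\kappa$ on a subset of $[-1,1]$ of measure $k^{-2}$. Then (F4) gives, for the supremum norm on $[-H,H]$,
$$\|P_1\|\le(8Hk^2)^{k^2}\kappa\|P_2\|,\qquad\|P_2\|\le16^{k^2}(4/\alpha)\|P_1\|.$$
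This is impossible for a suitable $\kappa=(\alpha/2)^{O(k^3)}$. For this $\kappa$, we have $|\kappa_S|>\kappa$ on $[-1,1]$ outside a set of measure $k^{-2}$.

Put $\eta_r=(\alpha/2)^\Lambda(1+4k^5/\kappa)^r$, and choose $\Lambda=O(k^4)$ so that $\eta_k<1$. Let $R_S=L_Sp/L_Sp_c$. For open $S$, Lemma 3(b) shows that $R_S$ takes each value at most $k^3$ times. Thus the integral of $|R_S'|$ over $\{|R_S|\le\eta_{|S|}\}$ is at most $2k^3\eta_{|S|}$. Outside a set of measure $k^{-2}$, therefore,
$$|R_S(t)|\le\eta_{|S|}\quad\Longrightarrow\quad|R_S'(t)|\le2k^5\eta_{|S|}.$$

Choose $t\in[-1,1]$ outside all these exceptional sets, and outside the zeros of $p_c$ and of all $V_S$. Assume that the lemma fails, so that $|R_\emptyset(t)|\le\eta_0$. Suppose that an open set $S$ satisfies $L_Sp_c(t)\ne0$ and $|R_S(t)|\le\eta_{|S|}$. Let $\mu=(L_Sp_c)'/L_Sp_c$. One of the two next indices, say $\iota$, has $|\mu-\omega_{S,\iota}|\ge\kappa/2$ at $t$. We have
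$$L_{S\cup\{\iota\}}p_c=(\mu-\omega_{S,\iota})L_Sp_c,\qquad R_{S\cup\{\iota\}}=R_S+\frac{R_S'}{\mu-\omega_{S,\iota}},$$
so $S\cup\{\iota\}$ satisfies the same two conditions. Eventually we reach a set $S$ that is not open. If $S\supseteq c$, then $L_Sp_c=0$. If $S\supseteq[k]\setminus c$, then $R_S=1$. Both are contradictions. □

## 4 On the Zeros along the Edges of the Cube

Consider a $k$-term sum on $\{-1,1\}^m$. Absorb the constant terms of the exponents into the $a_i$, and write the vector $q=(q_1,\dots,q_k)$ as
$$q(x)=\sum_jb_jx_j+\sum_{j<l}Q_{jl}x_jx_l,\qquad b_j\in\mathbb R^k,\quad Q_{jl}=Q_{lj}\in\mathbb R^k.$$
Given $x$, $j$, and $d\in\mathbb R^k$, define
$$z(t)=q(x|_{x_j=t})+d\,(t^2-1)/2,\qquad p_{x,j,d}(t)=\sum_ia_ie^{z_i(t)}.$$
For every $d$, the values at $t=\pm1$ are those of $p$ at the ends of the edge $(x,x^j)$. Also, $z'(0)=\partial_jq(x)$. The vector $d$ plays the role of the missing diagonal entry $Q_{jj}$. Two lemmas prepare its choice.

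**Lemma 5.** *If $H_0,\dots,H_t$ are exchangeable random positive semidefinite $N\times N$ matrices, then $H_0\preceq H_1+\dots+H_t$ with probability at least $1-2N/(t+1)$.*

*Proof.* Let $H$ be the sum of all $t+1$ matrices and $H^+$ its pseudoinverse. The nonnegative numbers $\operatorname{tr}(H^+H_a)$ add up to at most $N$. If $\operatorname{tr}(H^+H_0)\le1/2$, then $H_0\preceq H/2$. Now apply Markov's inequality. □

**Lemma 6.** *Let $G(x)=G_0+\sum_{l=1}^mx_lw_l\in\mathbb R^N$ with $x$ uniform. Let $L=(l_1,\dots,l_s)$ be an independent random tuple of distinct indices, where $m\ge2s$. For each $L$, let $X_L\subseteq\mathbb R^N$ be determined by the signs of $M$ polynomials of degree at most $D$. Then, for every $\tau\in\mathbb Z^s$,*
$$\Big|\Pr[G(x)\in X_L]-\Pr\Big[G(x)+2\sum_a\tau_aw_{l_a}\in X_L\Big]\Big|=O\Big(\|\tau\|_1\sqrt{N\log(2mMD)/m}\Big).$$

*Proof.* Since the sets $X_L$ may be translated, it suffices to treat one unit step. Fix all entries of $L$ except the entry $l$ of this step, and let $\chi_l$ be the indicator of the corresponding set. Conditioning on $x_l$ verifies the identity
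$$\mathbb E[\chi_l(G+2w_l)-\chi_l(G)]=\mathbb E\big[x_l\big(\chi_l(G+2w_l)+\chi_l(G)\big)\big].$$
Average over $l$ and apply (F2). □

**Theorem 7.** *For $0<\delta\le1/2$ there is a dimension $m=(k/\delta)^{O(1)}$ with the following property. For almost every $Q$ there is a random pair $(j,d)$, depending only on $Q$ and with $j$ uniform in $[m]$, such that for almost all $(a,b)$*
$$\Pr[\,p_{x,j,d}\text{ has a zero in }[-1,1]\,]\le\delta .$$
*Here $x$ is uniform and independent of $(j,d)$.*

*Proof.* Put $\varepsilon=\delta/(C_0k^3)$ for a large constant $C_0$, and $r=t=\lceil k/\varepsilon\rceil$. We shall choose $\beta,s,M,m$ in this order, each polynomial in $k/\varepsilon$.

*Choice of $d$.* Choose, uniformly at random and pairwise disjoint in $[m]$, sets $I_1,\dots,I_t$ of size $r-1$, a set $B$ of size $\beta\ge r$, and a tuple $L$ of $s$ distinct indices. Let $I=I_1\cup\dots\cup I_t$. Let $J$ be a random $r$-subset of $B$, and let $j$ be uniform in $J$.

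For $S$ disjoint from $L$, let $Q_{S,L}$ be the $k|S|\times s$ matrix with blocks $Q_{il}$. For almost every $Q$, all these matrices with $k|S|\le s$ have full row rank. For each $j\in B$, let $C_jQ_{I,L}$ be the orthogonal projection of the rows of $Q_{j,L}$ onto the row space of $Q_{I,L}$. Define
$$d_j=C_jQ_{I,j}.$$
The required pair is $(j,d_j)$.

*Reduction to a bias estimate.* At the parameter value $x_j$, the terms of $p_{x,j,d_j}$ form the vector $\varphi(x)$, and $z'$ equals
$$g_j=\partial_jq(x)+d_jx_j.$$
By (1), the value of each $\psi\in\Psi$ at this point is a product of at most four *tests*
$$\operatorname{sgn}\sum_{i\in K}\varphi_iP_i(g_j,d_j).$$
Here $|K|\le k$, the $P_i$ have degree at most $k^2$ in $g$, and we use an additional coordinate $\varphi_0=1$ for the tests $\operatorname{sgn}V_r^{(s)}$.

For each $d$, the polynomials $P_i(\cdot,d)$ of a test are either all constant or linearly independent. This is clear for $U_0$ and when $|K|=1$. For the other $U_r$ it follows from the Vandermonde leading forms.

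The pair $(j,d_j)$ has finitely many possible values. For each of them and each $x$, the map $(a,b_j)\mapsto(\varphi(x),g_j)$ is a diffeomorphism. Hence the hypotheses of Lemma 3(a) hold for almost all $(a,b)$, and
$$\mathbb E\,Z(p_{x,j,d_j})\le\sum_{\psi\in\Psi}\mathbb E\big[x_j\,\psi(\varphi(x),g_j,d_j)\big].$$
It remains to show that each summand is $O(\varepsilon)$.

*The low-rank part.* Define
$$h_j=\sum_{l\in B\setminus\{j\}}(Q_{jl}-C_jQ_{I,l})x_l,\qquad u=\sum_{l\in B}Q_{I,l}x_l.$$
The choice of $d_j$ gives
$$g_j-h_j=b_j+\sum_{l\notin B}Q_{jl}x_l+C_ju .$$
Fix $I,B,L$ and the coordinates of $x$ outside $B$. Then $\psi(\varphi,g_j-h_j,d_j)$ depends on the other coordinates only through the $N_1=k(|I|+1)$ real numbers $(\varphi,u)$, which are the same for all $j\in B$. By (F2), for a suitable $\beta$,
$$\big|\mathbb E[x_j\,\psi(\varphi(x),g_j-h_j,d_j)]\big|\le\varepsilon.$$
So it suffices to show that replacing $g_j$ by $g_j-h_j$ changes a given test with probability $O(\varepsilon)$.

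*Most residuals are small.* Call $j\in J$ *good* if there is $v\in\mathbb R^s$ with
$$Q_{j,L}v=h_j,\qquad Q_{J\setminus\{j\},L}v=0,\qquad \|v\|_2\le\beta\sqrt t.$$
Let $\Sigma_S$ be the $k\times k$ Gram matrix of the rows of $Q_{j,L}$ after projection onto the orthogonal complement of the rows of $Q_{S,L}$. The shortest solution of the two equations has squared length $h_j^T\Sigma_{J\setminus\{j\}}^{-1}h_j$.

Given $j$ and $L$, the sets $J\setminus\{j\},I_1,\dots,I_t$ are exchangeable. Also $\Sigma_I\preceq\Sigma_{I_a}$ for every $a$. By Lemma 5, with probability $1-O(\varepsilon)$,
$$\Sigma_{J\setminus\{j\}}^{-1}\preceq\sum_a\Sigma_{I_a}^{-1}\preceq t\,\Sigma_I^{-1}.$$
Now apply Lemma 5 to the rank-one matrices formed from columns. Except with probability $2\beta N_1/s$, every column $Q_{I\cup\{j\},l}$ with $l\in B\setminus\{j\}$ equals $Q_{I\cup\{j\},L}v_l$ for some $\|v_l\|_2\le1$. In this case each summand $h$ of $h_j$ satisfies $h^T\Sigma_I^{-1}h\le1$. With $s\ge\beta N_1/\varepsilon$, the index $j$ is thus good with probability $1-O(\varepsilon)$.

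*Few good indices change a test.* Fix $I,B,J$ and the coordinates of $x$ in $I\cup B$. The vector $G(x)=(\partial_jq(x))_{j\in J}\in\mathbb R^{kr}$ is affine in the remaining coordinates. The vectors $d_j,h_j$ and the set of good indices now depend only on $L$.

Let $X_L$ be the set of those $G\in\mathbb R^{kr}$ for which there is *some* $\varphi\in\mathbb R^K$ such that, for at least $2k$ good indices $j$, the test differs between $G_j+d_jx_j$ and $G_j+d_jx_j-h_j$. The sign vectors in the column space of a matrix are determined by the signs of its minors. So $X_L$ is determined by the signs of at most $2^{2r+k}$ polynomials of degree at most $k^3$.

Fix $L$ and $G$, and suppose that $G+2Q_{J,L}\tau\in X_L$, with a witnessing set $J'$ of $2k$ good indices. For each $j\in J'$ the test vanishes somewhere on the segment between its two arguments. Since $j$ is good, we can move to that point without changing the other blocks of $G$. Hence $\tau$ is within distance $k\beta\sqrt t$ of
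$$Z_{J'}=\Big\{v\in\mathbb R^s:\ \operatorname{rank}\big(P_i(G_j+d_jx_j+2Q_{j,L}v,\,d_j)\big)_{j\in J',\,i\in K}<|K|\Big\}.$$

For $j\in J'$ the $P_i(\cdot,d_j)$ are not all constant, so they are linearly independent. Since $Q_{J,L}$ is surjective, each unit vector $\varphi$ is in the kernel of this matrix only on a set of codimension at least $2k$. The unit vectors form a family of dimension less than $k$, and so $\dim Z_{J'}\le s-k$.

Let $\tau$ be the lattice point nearest to a uniform point in the ball of radius $M$ around the origin. By (F3) and a union bound over $J'$,
$$\Pr_\tau[G+2Q_{J,L}\tau\in X_L]\le4e\,r^{2k}\left(\frac{4sk^3(k\beta\sqrt t+\sqrt s)}{M}\right)^k\le\varepsilon$$
for a polynomially large $M$. This holds for all $G$ and $L$. Lemma 6, applied to the coordinates outside $I\cup B$, now gives $\Pr[G(x)\in X_L]\le2\varepsilon$ for a polynomially large $m$.

Altogether, the test changes with probability at most $O(\varepsilon)+2\varepsilon+2k/r=O(\varepsilon)$. □

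Combining this with Lemma 4 limits cancellation on every cube of a suitable polynomial dimension. No genericity is needed in the resulting statement.

**Corollary 8.** *Let $\delta=1/(8k^3)$, and let $m=k^{O(1)}$ be given by Theorem 7. Let $p$ be any $k$-term sum on $\{-1,1\}^m$. Let $\alpha_{ii'}$ be the largest number in $[0,1]$ with $\Pr_{x,j}[|\partial_j(q_i-q_{i'})(x)|<\alpha_{ii'}]\le\delta$, and put $\alpha(c)=\min_{i\in c,\,i'\notin c}\alpha_{ii'}$. Then at least three quarters of all $x$ satisfy*
$$(\alpha(c)/2)^\Lambda\,|p_c(x)|\le k\,|p(x)|\qquad\text{for all }\emptyset\ne c\subsetneq[k].$$

*Proof.* Fix $c$ with $\alpha(c)>0$, and let $\eta=(\alpha(c)/2)^\Lambda$. Consider the pairs $(x,j)$ such that $|p(x)|<\eta|p_c(x)|$ and $|\partial_j(q_i-q_{i'})(x)|>\alpha(c)/2$ for all $i\in c$, $i'\notin c$.

These strict inequalities survive small perturbations of the parameters. We may therefore assume that the parameters are generic and that Theorem 7 applies to both $p+\eta p_c$ and $p-\eta p_c$. By Lemma 4, for each pair considered, one of these two sums has a zero on the edge, whichever of the possible values $d$ takes. Thus the pairs have probability at most $2\delta$, and
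$$\Pr[|p(x)|<\eta|p_c(x)|]\le(2+k^2/4)\delta\le k^2\delta .$$

Apply this to the proper subsets of $[k]$ that occur as components of a graph $\{ii':\alpha_{ii'}<\tau\}$ with $\tau>0$. They form a laminar family with fewer than $2k$ members, so the total failure probability is at most $1/4$. An arbitrary $c$ with $\alpha(c)=\tau>0$ is a disjoint union of at most $k$ such components $c'$, each with $\alpha(c')\ge\tau$. □

## 5 Gaussian RBF Networks vs. Polynomial Threshold Functions

We first deduce from (F1) that the order of magnitude of a polynomial rarely changes along an edge. Estimates of this type, with a worse dependence on the degree, are central in [10].

**Lemma 9.** *Let $P$ have degree at most $D\ge1$ and be positive on $\{-1,1\}^n$. Put $K=2(D+2)$. Then*
$$\Pr\big[\,|\log P(x)-\log P(x^j)|>(1+\log n)\log K\,\big]=O(D^6/\sqrt n).$$

*Proof.* We begin with a claim. Let $P$ be such a polynomial in $u\ge C_1D^4$ variables, where $C_1$ is a large constant. Call an edge in direction $l$ *steep* if $P(x|_{x_l=1})>KP(x|_{x_l=-1})$. Then the fraction $\eta$ of edges that are not steep is at least $1/(2D+2)$.

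To see this, choose distinct random indices $l_1,\dots,l_{D+1}$. Let $P_r$ be $P$ with $x_{l_1},\dots,x_{l_r}$ set to 1. Let $E_r$ be the event, in the other variables, that
$$|2^r\partial_{l_1}\cdots\partial_{l_r}P-P_r|\le\frac r{D+2}P_r .$$
Then $E_0$ always holds and $E_{D+1}$ never does. If $E_r$ holds at both ends of an edge in direction $l_{r+1}$, and this edge is steep for $P_r$, then $E_{r+1}$ holds.

By (F1), $E_r$ differs between the two ends with probability $O(D/\sqrt u)$. By Parseval's identity, setting one random variable out of $v$ to 1 changes the probability of an event by at most $1/\sqrt v$ on average. So the edge fails to be steep for $P_r$ with probability at most $\eta+O(D/\sqrt u)$. Hence $1\le(D+1)(\eta+O(D/\sqrt u))$, which proves the claim.

By Lemma 2 it now suffices to bound the fraction $\nu$ of dense points of $\log P/\log K$. Let $m=10\lceil C_1D^4\rceil$; we may assume $n\ge m$. Define $o_l(x)$ to be $1$, $-1$, or $0$ according as $P(x|_{x_l=1})/P(x|_{x_l=-1})$ is greater than $K$, less than $1/K$, or neither.

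Choose $x$, an $m$-set $J$, and $l\in J$ at random, and obtain $x'$ from $x$ by resampling the coordinates in $J$. Applying (F1) to one flipped coordinate at a time gives
$$\Pr[o_l(x)\ne o_l(x')]=O(mD/\sqrt n).$$
If $x$ is dense, then with probability at least $1/2$ the set $U=\{l\in J:o_l(x)\ne0\}$ has at least $m/10$ elements. Orient these coordinates by the values $o_l(x)$, and apply the claim to each subcube whose free coordinates are $U$. This shows that $\Pr[o_l(x)\ne o_l(x')]=\Omega(\nu/D)$. Thus $\nu=O(D^6/\sqrt n)$. □

We now introduce a measure of cancellation. Let $n\ge4$ and numbers $\rho_{ii'}=\rho_{i'i}>0$ for $i\ne i'$ be given. For $\emptyset\ne c\subsetneq[k]$ put
$$\rho(c)=\min\Big(1,\min_{i\in c,\,i'\notin c}\rho_{ii'}\Big),\qquad w(c)=\Big(\frac{\rho(c)}{56n^2}\Big)^\Lambda,$$
and let $w([k])=1$. Define a norm on $\mathbb R^k$ and a normalized output by
$$\|\varphi\|^2=\sum_{c\ne\emptyset}w(c)^2\Big(\sum_{i\in c}\varphi_i\Big)^2,\qquad\sigma(x)=\frac{p(x)}{\|\varphi(x)\|}\in[-1,1].\tag{4}$$

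Let $\Pi_c$ set the coordinates outside $c$ to zero. We have $w(c\cap c')\ge w(c)w(c')$ whenever $c\cap c'\ne\emptyset$. It follows that
$$\|\Pi_c\varphi\|\le2^{k/2}\|\varphi\|/w(c).\tag{5}$$
From now on, $\Gamma$ denotes a quantity bounded by $(2k\log n)^{O(1)}$, which may change from line to line. The *oscillation* of a function is its maximum minus its minimum.

**Theorem 10.** *Let $p$ be a $k$-term sum in $v\le n$ variables with all $a_i\ne0$, and suppose that $q_i-q_{i'}$ has oscillation at most $\rho_{ii'}$. Let $\lambda=8^{-k}n^{-4}$ and $\tau\in\mathbb R$. Then the fraction of edges with $\sigma\le\tau-\lambda$ at one end and $\sigma\ge\tau+\lambda$ at the other is at most $\Gamma/\sqrt v$.*

*Proof.* Let $T$ be the Taylor polynomial of the exponential function of degree $D$, where $D\le\Gamma$ will be taken sufficiently large.

*Small oscillations.* Take a minimum spanning tree on $[k]$ for the weights $\rho_{ii'}$, and delete its edges of weight greater than 1. Call the components *clusters*, and choose a root $i(u)$ in each cluster $u$. For a remaining edge $e$, let $\rho_e\le 1$ be its weight and $c(e)$ the subtree below it. By minimality of the tree, $\rho(c(e))\ge\rho_e$ and $w(u)\ge(56n^2)^{-\Lambda}$.

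Let $\zeta_e$ be the exponent at the lower end of $e$ minus that at the upper end, shifted by a constant so that $|\zeta_e|\le\rho_e$. Then $T(\zeta_e)=(1+\eta_e)\exp(\zeta_e)$ with $|\eta_e|\le(\rho_e/2)^D$. Define
$$\varphi^*=\prod_e(\mathrm{Id}+\eta_e\Pi_{c(e)})\,\varphi .$$
By (5), $\|\varphi^*-\varphi\|\le(\lambda/8)\|\varphi\|$ once $D$ exceeds a large multiple of $k+\Lambda\log n$. Moreover,
$$\varphi^*=\sum_u\exp(q_{i(u)})\,\Phi_u ,$$
where $\Phi_u$ is a vector of polynomials of degree at most $2kD$, supported on $u$. Its root component is a nonzero constant. So $\|\Phi_u\|^2$ is a positive polynomial.

*Large oscillations.* Say that there is a *jump* between two points if, for some $u$, the values of $\log\|\Phi_u\|^2$ differ by more than $L_0=(1+\log n)\log(8kD+4)$. Put $L=(2+\log n)L_0$.

Given a reference point $x_0$, define $\mu_u=\|\Phi_u(x_0)\|$, $y_u=q_{i(u)}+\ln\mu_u$, $y=\max_uy_u$, and
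$$\tilde\varphi=\sum_u\frac{\Phi_u}{\mu_uT(y-y_u)},\qquad\tilde\sigma=\frac{\sum_i\tilde\varphi_i}{\|\tilde\varphi\|}.$$
For all $s\ge0$ we have $|1/T(s)-e^{-s}|\le2e^{-D/10}$. This follows from the Taylor remainder for $s\le D/10$, and from monotonicity for larger $s$.

Call $x_0$ *valid at $x$* if $2^{-L}\le\|\Phi_u(x)\|/\mu_u\le2^L$ for all $u$. At such a point $x$,
$$\|\tilde\varphi-e^{-y}\varphi^*\|\le2k\,2^Le^{-D/10},\qquad \|e^{-y}\varphi^*\|\ge2^{-L-k/2}(56n^2)^{-\Lambda}.$$
The second inequality is (5) for a cluster with $y_u=y$. Since $L$ grows only logarithmically with $D$, we can choose $D\le\Gamma$ so that the relative error is at most $\lambda/8$. Then $|\tilde\sigma(x)-\sigma(x)|\le\lambda/2$.

Let $h_{x_0}$ be the indicator of $\tilde\sigma\ge\tau$. After clearing denominators for each possible maximizing cluster, it is determined by the signs of $O(k^2)$ polynomials of degree $O(kD)$. By (F1), on any subcube with $v'$ free coordinates it changes on at most a fraction $\Gamma/\sqrt{v'}$ of the edges. It changes on every edge counted in the theorem for which $x_0$ is valid at both ends.

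*Choice of the reference point.* Choose a random chain $[v]=S_0\supseteq\dots\supseteq S_N$ with $|S_t|=\lceil v/2^t\rceil$ and $N=\lceil\log v\rceil$. Let $x_0$ be uniform, and obtain $x_{t+1}$ from $x_t$ by resampling the coordinates in $S_t$. The *final edge* is the edge at $x_N$ in the single direction in $S_N$. Conditionally on $x_0,\dots,x_t$ and $S_0,\dots,S_t$, it is a uniform edge of the subcube through $x_t$ with free coordinates $S_t$.

By Lemmas 1 and 9, a jump from $x_{t-1}$ to $x_t$ has probability at most $\Gamma\sqrt{|S_t|/v}$. A jump along the final edge has probability at most $\Gamma/\sqrt v$. Suppose that the latter does not occur, and let $t$ be the time of the last jump, or $0$ if there is none. Then $x_t$ is valid at both ends of the final edge. The probability that the final edge is counted is therefore at most
$$\frac\Gamma{\sqrt v}+\sum_{t=0}^N\Gamma\sqrt{\frac{|S_t|}v}\cdot\frac\Gamma{\sqrt{|S_t|}}\le\frac\Gamma{\sqrt v}.\qquad\square$$

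## 6 On the Average Sensitivity of Generalized Gaussian RBF Networks

Theorem 10 controls the sign changes between points where $|\sigma|$ is not very small. Corollary 8 will show that the remaining points are rare, provided that the oscillations $\rho_{ii'}$ are not much larger than the changes along typical edges. We arrange this by fixing the variables with the largest coefficients, in the spirit of the critical index method of Servedio [18].

**Theorem 11.** *There is an absolute constant $C$ such that the following holds. Let $n\ge2$ and $k\ge1$. Let $f:\{-1,1\}^n\to\{0,1\}$ be computed by a network with $k$ generalized Gaussian RBF neurons in one hidden layer and a linear threshold output, with arbitrary matrices, centers, widths, output weights, and threshold. Then*
$$\mathrm{AS}(f)\le(2k\log n)^C\sqrt n .$$

*Proof.* We prove the bound for the indicator $f$ of $p\ge0$, where $p$ is any $k$-term sum. This class is closed under projections. By Lemma 2, applied to the functions $(2+\log n)f$, it suffices to show that at most a fraction $\Gamma/\sqrt n$ of the points have more than $(n-1)/5$ sensitive coordinates.

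We may assume that $n$ exceeds any fixed power of $2k\log n$, since otherwise this is trivial. After a small perturbation that does not change $f$, we may also assume that $p$ has no zero on the cube, that all $a_i$ are nonzero, and that all quadratic coefficients of all differences $q_i-q_{i'}$ are nonzero.

*A decision tree.* Let $R=\lceil\log n\rceil$ and $\Delta=\lfloor n/(15k^2R)\rfloor$. We fix variables in $R$ rounds, each having two steps.

1. For each pair $i<i'$, greedily choose $\Delta$ quadratic monomials of the current restriction of $q_i-q_{i'}$. Each time, take a coefficient of largest absolute value among the monomials disjoint from those already chosen for this pair. Then fix the variables of all chosen monomials.
2. For each pair, choose the $\Delta$ variables whose linear coefficients in the new restriction have the largest absolute values. Then fix all chosen variables.

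In total, at most $n/10$ variables are fixed.

Let $\rho^t_{ii'}(x)$ be the oscillation of $q_i-q_{i'}$ on the subcube that $x$ reaches after $t$ rounds. Define $\sigma_t(x)$ by (4) with these numbers, and let
$$\lambda_t=8^{-k}4^{-t},\qquad X_t=\{x:|\sigma_t(x)|<\lambda_t\}.$$
The oscillations do not increase with $t$. Hence $x\in X_{t+1}$ implies $|\sigma_t(x)|<\lambda_t/4$. We shall prove that
$$\Pr[X_{t+1}]\le\tfrac13\Pr[X_t]+\Gamma/\sqrt n.\tag{6}$$
To this end, condition on the subcube reached after $t$ rounds. Until (6) is established, all coordinates and probabilities refer to this subcube.

*Many derivatives are large.* Fix a pair, and let $\zeta=q_i-q_{i'}$ have quadratic coefficients $\zeta_{jl}$. Put $\gamma(x)=\rho_{ii'}^{t+1}(x)/(7n^2)$. Call $j$ *large at $x$* if $|\partial_j\zeta(x)|\ge\gamma(x)$. We claim that at least $\Delta/4$ coordinates are large, except with probability $O(1/\sqrt\Delta)$.

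Let $\xi_1$ and $\xi_2$ be the smallest absolute values of the coefficients chosen for this pair in steps 1 and 2 of round $t+1$. After that round, the quadratic coefficients are at most $\xi_1$ in absolute value, and the linear ones at most $\xi_2+n\xi_1$. So
$$\rho^{t+1}_{ii'}\le2n\xi_2+3n^2\xi_1 .$$
If $\xi_2\ge2n\xi_1$, the $\Delta$ variables of step 2 satisfy $|\partial_j\zeta(x)|\ge\xi_2/2\ge\gamma(x)$.

Otherwise $\gamma(x)\le\xi_1$. Write the monomials of step 1 as $x_jx_{l(j)}$. Let $s_j(x)\in\{-1,1\}$ be the sign of $\zeta_{jl(j)}(\partial_j\zeta(x)-\zeta_{jl(j)}x_{l(j)})$, with zero counted as positive. This is a linear threshold function that does not depend on $x_{l(j)}$. If $x_{l(j)}s_j(x)=1$, then $|\partial_j\zeta(x)|\ge\xi_1$. The second-moment calculation of [3], together with (F1), gives
$$\mathbb E\Big(\sum_jx_{l(j)}s_j\Big)^2=\Delta+\sum_{j\ne j'}\mathbb E\big[\partial_{l(j')}s_j\,\partial_{l(j)}s_{j'}\big]=O(\Delta^{3/2}).$$
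So the sum is at least $-\Delta/2$ except with probability $O(1/\sqrt\Delta)$, and the claim follows.

*A small cube through $x$.* Let $m$ and $\delta$ be as in Corollary 8. Choose $m$ random disjoint blocks of $s$ coordinates, where $s\le\Gamma$ is specified below. In the $a$-th block choose a uniformly random subset $F_a$. As in Lemma 1, these sets and a uniform base point define a projection $\pi$ from $\{-1,1\}^m$.

Let $y,y'$ be independent and uniform in $\{-1,1\}^m$, and put $x=\pi(y)$ and $x'=\pi(y')$. Note that $x$ is independent of the blocks and of the $F_a$. Let $\alpha_{ii'}$ be the numbers defined in Corollary 8 for $p\circ\pi$. Let $Y\subseteq\{-1,1\}^m$ be the set where the conclusion of that corollary fails. It depends only on $\pi$ and has density at most $1/4$.

Call the blocks *stable at $x$* if $|\partial_j\zeta(x)|\ge4ms|\zeta_{jl}|$ for all differences $\zeta$ and all $j\ne l$ in the union of the blocks. If $|\zeta_{jl}|$ is the $v$-th largest absolute coefficient of a variable in the affine function $\partial_j\zeta$, then by (F5) this inequality fails with probability $O(ms/\sqrt v)$. Averaging over $l$ and taking a union bound shows that the blocks are stable except with probability $\Gamma/\sqrt n$.

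Suppose that the blocks are stable at $x$. On the subcube through $x$ spanned by their union, each $\partial_j\zeta$ with $j$ in the union keeps its sign and at least half of its absolute value. So $\zeta$ is monotone there in each large coordinate, with steps at least $\gamma(x)$.

The image under $\pi$ of an edge in direction $a$ has the form $(z,z^{F_a})$, where $z$ agrees with $x$ on block $a$. If this block contains $v\ge1$ large coordinates, then (F5) gives
$$\Pr_{F_a}\big[\,|\zeta(z)-\zeta(z^{F_a})|<\gamma(x)/2\,\big]\le1/\sqrt v.$$
When $x$ has at least $\Delta/4$ large coordinates, the number $v$ is hypergeometric with mean at least $s\Delta/(4n)$. By Chebyshev's inequality, the expectation of $\min(1,v^{-1/2})$ is $O(\sqrt{n/(s\Delta)})$.

Since $n/\Delta\le\Gamma$, we can choose $s\le\Gamma$ so that this expectation is at most $\delta/(4k^2)$. Now fix any $x$ that has at least $\Delta/4$ large coordinates for every pair. By Markov's inequality, the probability is at most $1/4$ that the blocks are stable at $x$ and the following condition fails:
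$$\alpha_{ii'}\ge\frac{\min(1,\rho^{t+1}_{ii'}(x))}{28n^2}\qquad\text{for all pairs }i\ne i'.\tag{7}$$

If (7) holds and $y\notin Y$, then the weights defining $\sigma_{t+1}(x)$ satisfy $w(c)|p_c(x)|\le k|p(x)|$ for all $c$. This implies $|\sigma_{t+1}(x)|\ge2^{-k/2}/k\ge\lambda_{t+1}$, that is, $x\notin X_{t+1}$. Consequently,
$$\tfrac34\Pr[X_{t+1}]\le\Pr[x\in X_{t+1},\ y\in Y]+\Gamma/\sqrt n .$$
The probability on the right is at most
$$\Pr[y\in Y,\ x'\in X_t]+\Pr\big[\,|\sigma_t(x)|<\lambda_t/4,\ |\sigma_t(x')|\ge\lambda_t\,\big].$$
The first term is at most $\Pr[X_t]/4$, because $y$ and $y'$ are independent given $\pi$. In the second term, $x'$ arises from $x$ by flipping a permutation-invariant random set of at most $ms$ coordinates. Since $\lambda_t/4\ge8^{-k}n^{-4}$, Lemma 1 and Theorem 10 with $\tau=\pm\lambda_t/2$ bound this term by $\Gamma/\sqrt n$. This proves (6).

*Conclusion.* Iterating (6) gives $\Pr[X_R]\le\Gamma/\sqrt n$. Choose $x$ uniformly, and choose $j$ uniformly among the free coordinates of its leaf. If $f(x)\ne f(x^j)$, then either one endpoint is in $X_R$, or $\sigma_R$ is at most $-\lambda_R$ at one endpoint and at least $\lambda_R$ at the other. By Theorem 10, this has total probability at most $\Gamma/\sqrt n$.

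A point with more than $(n-1)/5$ sensitive coordinates has at least $n/20$ of them among the free coordinates of its leaf. So these points have probability at most $\Gamma/\sqrt n$, as required. □

Neither the factor $\sqrt n$ nor a polynomial dependence on $k$ can be avoided. On the cube, each power of $u=\exp(\sum_jx_j)$ is a multiple of a Gaussian with the Euclidean norm. A polynomial of degree $k$ in $u$ can change sign between any two consecutive levels among the $k+1$ middle levels of the cube. For $k\le\sqrt n$ this gives average sensitivity $\Omega(k\sqrt n)$.

**Corollary 12.** *Consider the Boolean functions computed by the networks of Theorem 11, with uniformly distributed inputs, and let $0<\varepsilon\le1/2$.*

*(a) Each of them agrees with parity with probability at most $\frac12+(2k\log n)^C/(2\sqrt n)$. In particular, a constant advantage requires $k=n^{\Omega(1)}$.*

*(b) If every input is flipped independently with probability $\varepsilon$, the output changes with probability at most $(2k\log(1/\varepsilon))^{O(1)}\sqrt\varepsilon$.*

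*(c) The class is agnostically learnable with excess error $\varepsilon$ in time $n^{O(D)}$, where $D=(2k\log(1/\varepsilon))^{O(1)}/\varepsilon^4$. The learner need not know the norms, and its hypothesis is a polynomial threshold function.*

*Proof.* On an edge where $f$ is constant, it disagrees with parity at exactly one endpoint. This gives (a).

The indicators of $p\ge0$ form a class closed under projections. So (b) follows from the bound proved above, in dimension $\lfloor1/\varepsilon\rfloor$, by the reduction of Peres [15] (see [13, Section 5.5]).

By (b), the Fourier weight above degree $D$ is at most $\varepsilon^2$ [13, Section 3.1]. The polynomial regression algorithm of Kalai, Klivans, Mansour, and Servedio [9] then yields (c). □

## 7 Conclusions

Weighted norms enlarge the set of Boolean functions that an RBF neuron can compute [6]. We have shown that one hidden layer of generalized Gaussian neurons nevertheless obeys the square-root law for average sensitivity, up to a factor polynomial in $k$ and $\log n$. This holds with a separate norm for each neuron and with unrestricted real parameters. It also gives a learning algorithm for such networks under the uniform distribution.

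The constant $C$ that comes out of the proof is large, and it remains open whether the true bound is $O(k\sqrt n)$. The choice of the diagonal in Theorem 7 relies on the exponents being quadratic. Exponents of higher degree, and networks with several Gaussian layers, are not covered by our results.
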